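# How many resamples are needed after causal discovery? Sharp bounds for the resampled PC-algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Guo and Malinsky obtain confidence sets for a causal effect by running the PC-algorithm $M$ times with independently perturbed test statistics. Their guarantee lets $M\to\infty$ at a fixed distribution, and rests on some run returning the true equivalence class. We determine how large $M$ must be for this to happen uniformly over faithful Gaussian distributions on $d$ variables. With the best common threshold and a sample size $n$ that is large relative to $d$, the answer is $2^{(5/24+o(1))d^3}$, although there are only $2^{(1/2+o(1))d^2}$ directed acyclic graphs. One weak edge is enough to force this cost. If degrees and conditioning sets are bounded by $\Delta$, with $\Delta$ above an absolute constant, then for large $n$ the exact order of $\log M$ is $d^2\Delta\log(ed/\Delta)$. A cubic exponent also holds for typical dense random graphs from their simulation model, without temporal information, when $2d\le n=o(d^2/\log d)$. Finally, for large $n$, uniform coverage of the effect itself needs a number of runs doubly exponential in $d$ at any fixed positive threshold. Under their shrinking threshold, with no degree bound, it needs $2^{(1/2-o(1))d^4}$ runs.

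## 1 Introduction

A causal effect is often estimated by learning a directed acyclic graph (DAG) and then adjusting for the parents of the exposure. The usual interval ignores the possibility that the graph is wrong. Chang et al. (2024), building on Xie and Wang (2022) and Guo et al. (2023), address this by resampling. They add independent noise to every test statistic in the PC-algorithm, repeat the search $M$ times, and take the union of the resulting intervals. The argument for validity is that, as $M\to\infty$, some run finds the true equivalence class. Their formula for a sufficient $M$ involves the smallest nonzero partial correlation, and they regard it as conservative. Their main simulations use $M=50$ or $100$.

In this paper we ask how far the requirement on $M$ can be reduced when no signal strength is assumed. For Gaussian data and large $n$, the number of runs needed to find the true class is $2^{(5/24+o(1))d^3}$. Resampling can therefore be much more expensive than ignoring the data and listing every DAG. The cause is an asymmetry in the search. An edge survives only if all of its tests reject, so protecting one weak edge can require an acceptance probability near $2^{-d}$. Each absent edge then needs an acceptance at one of its separating sets, and these sets can be exponentially rare. The constant $5/24$ comes from the extremal problem of making them rare for many pairs at once. We also give bounds for sparse graphs, for random graphs, for coverage of the effect, and for error-free runs of other algorithms.

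Earlier lower bounds concern other resources. Robins et al. (2003) ruled out uniformly consistent causal inference under faithfulness alone, and Uhler et al. (2013) showed that nearly unfaithful distributions are common. Zhao (2026) bounds the length of honest intervals near a weak edge, and notes that the union over all candidate graphs is an honest set. The closest results in spirit are those of Zhang et al. (2024) and Franquesa Monés et al. (2026). They show that exponentially many tests can be needed with an exact oracle, and our Theorem 5 uses the same kind of argument. Unreliable oracles are studied by Harviainen et al. (2026), and the errors of PC-type methods by Faltenbacher et al. (2025). Other approaches to inference after discovery include Gradu et al. (2022), Strieder and Drton (2023), and the confidence regions for graphs of Kang et al. (2026). We know of no earlier lower bound on the number of runs of the resampled PC-algorithm.

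## 2 Problem setup and preliminaries

### 2.1 Graphs and distributions

We observe $n$ i.i.d. draws from a nondegenerate Gaussian distribution $P$ indexed by $V=\{1,\dots,d\}$. For a DAG $G$, write $\mathrm{Pa}_i(G)$ and $\mathrm{Adj}_i(G)$ for the parents and neighbors of $i$. Write $C(G)$ for the completed partially directed graph (CPDAG) of its equivalence class. Let $\mathcal P_d$ contain the pairs $(P,G)$ with $P$ Markov and faithful to $G$.

A *test* is an unordered pair $\{i,j\}$ together with a set $S\subseteq V\setminus\{i,j\}$. It is *null* if the partial correlation $\rho_{ij|S}$ vanishes. Its statistic is
$$Z_{ij|S}=(n-|S|-3)^{1/2}\operatorname{artanh}\hat\rho_{ij|S}.$$
Throughout, $\gamma\in(0,1/2)$ is fixed and implicit constants may depend on it.

### 2.2 The resampled PC-algorithm

A *run* with threshold $t$ draws an independent $\xi_{ij|S}\sim N(0,1)$ for every test. The test *accepts* if $|Z_{ij|S}+\xi_{ij|S}|\le t$. We write $p_{ij|S}$ for the probability of acceptance given the data, and $q=\mathbf P(|N(0,1)|\le t)$.

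These decisions are passed to the stable PC-algorithm (Spirtes et al., 2000; Colombo and Maathuis, 2014). It starts from the complete graph and proceeds through levels $s=0,\dots,d-2$. Let $A_i^s$ be the neighbors of $i$ at the start of level $s$. A remaining edge $i-j$ is deleted at this level if its test accepts for some $s$-subset of $A_i^s\setminus\{j\}$ or of $A_j^s\setminus\{i\}$. One such subset is saved as its sepset.

An unshielded triple $i-k-j$ then receives two arrowheads at $k$ if the sepset omits $k$, and the rules of Meek (1995) are applied. As in Chang et al. (2024), conflicting arrowheads produce bidirected edges, and invalid outputs are discarded. Only Theorem 4 and Corollary 2 use temporal information.

Define $M^*(d,n)$ as the least $M$ for which some threshold, possibly depending on the data, gives outputs satisfying
$$\inf_{(P,G)\in\mathcal P_d}\mathbf P\big(C(G)\in\{\widehat C^{[1]},\dots,\widehat C^{[M]}\}\big)\ge1-\gamma. \tag{1}$$
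Define $M^*_\Delta(d,n)$ in the same way when $G$ has maximum degree at most $\Delta$ and the search stops after level $\Delta$.

Chang et al. recommend
$$t=c^*z_{\nu/2L}\,(\log n/M)^{1/L},\qquad L=\binom d2(\Delta+1), \tag{2}$$
where $c^*>0$, $0<\nu<\gamma$, and $z_a$ is the upper $a$-quantile of $N(0,1)$. They treat $L$ as a bound on the number of tests, but a run that keeps every edge performs $\binom d2 2^{d-2}$ tests. We use $L$ only as a size parameter, and our proofs do not rely on their theorems.

## 3 A construction with few separating sets

The hard example is built in two steps. The first makes absent edges difficult to delete at a small threshold, and the second forces the threshold to be small.

### 3.1 Step 1: Evenly spaced hubs

Let $b=\lceil\sqrt d\rceil$, and call a vertex in $\{1,\dots,d-1\}$ a *hub* if it is congruent to $1$ modulo $b$. For $i<j\le d-1$, the DAG $G_0$ contains $i\to j$ exactly when one endpoint is a hub or $j-i>d/2$. Vertex $d$ is isolated. Let $\mathcal Q_0$ be the set of pairs of non-hubs $i<j\le d-1$ with $b<j-i\le d/2$, and put $\mu_j=\min\{j-1,\lfloor d/2\rfloor\}$.

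**Proposition 1.** *If $S$ d-separates a pair $(i,j)\in\mathcal Q_0$ in $G_0$, then $S$ contains $\mathrm{In}_j=\{v:v<j-d/2\}$ and avoids $\mathrm{Out}_j=\{v:j+b\le v\le d-1\}$. In particular, the pair has at most $2^{\mu_j+b}$ separating sets.*

### 3.2 Step 2: One weak edge

Let $G_1$ be $G_0$ with the extra edge $1\to d$, carrying a very small coefficient. Vertex $1$ is now adjacent to every other vertex, so this edge must survive $2^{d-2}$ nearly null tests. That is plausible only when $q$ is at most about $2^{-d}$. Vertex $j$ has about $\mu_j$ earlier partners in $\mathcal Q_0$, and each is then deleted with probability at most about $2^{-(d-\mu_j)}$. This leads to the exponent
$$\sum_{j=1}^d\mu_j(d-\mu_j)=d^3\Big(\int_0^{1/2}x(1-x)\,dx+\frac18\Big)+O(d^2)=\frac5{24}d^3+O(d^2). \tag{3}$$

## 4 Theoretical results

Our first theorem makes this calculation rigorous and shows that no DAG is harder to first order. All proofs are in Appendix 1.

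**Theorem 1.** *For all sufficiently large $d$ there is $n_0(d)$ such that the following hold.*

*(a) For every $n\ge d+3$,*
$$\log_2M^*(d,n)\le\tfrac5{24}d^3+O(d^2\log d).$$

*(b) For every $n\ge n_0(d)$,*
$$\log_2M^*(d,n)\ge\tfrac5{24}d^3-O(d^{5/2}).$$

*(c) If each test may have its own nonrandom threshold and $n\ge n_0(d)$, then (1) still requires $M\ge\exp\{(1/16-o(1))d^3\}$.*

Part (a) uses $q=2^{-d}$ and does not need faithfulness. Parts (b) and (c) hold even for recovery of the skeleton, so changing the orientation rules cannot help. Part (b) also allows the threshold to be retuned after every run, which covers the iterative choice of $c^*$ proposed by Chang et al. For comparison, there are at most $d!\,2^{\binom d2}$ DAGs.

The example in Section 3 is dense, but the gap between resampling and enumeration persists under sparsity.

**Theorem 2.** *There are absolute constants $c,\Delta_0>0$ such that, for all large $d$, all $\Delta_0\le\Delta\le d-1$ and all $n\ge n_0(d)$,*
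$$c\,L\log\frac{ed}{\Delta}\ \le\ \log M^*_\Delta(d,n)\ \le\ L\log\frac{ed}{\Delta}+O(d^2).$$

There are at most $(ed/\Delta)^{d\Delta}$ DAGs of maximum degree $\Delta$. The number of runs is thus at least the number of candidate graphs raised to a power proportional to $d$. Exponential dependence on $L$, as suggested by (2), cannot be removed by a better analysis or a better common threshold.

The next bound applies to every graph and is conditional on the observed data. Let $U(G)$ count the unshielded triples of $G$ that are not colliders. Let $\hat R_i^2$ be the coefficient of determination from regressing $X_i$ on all other variables, and put $J=\max_i\{-\log(1-\hat R_i^2)\}$.

**Theorem 3.** *Suppose that $n\ge d+3$ and that the data satisfy $nJ\le\varepsilon^3d^2$, where $d^{-1/2}\le\varepsilon\le1/4$. For every threshold and every DAG $G$,*
$$\mathbf P\big(\widehat C=C(G)\mid\text{data}\big)\le2^{-U(G)+K\varepsilon\log(1/\varepsilon)d^3},$$
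*where $K$ is an absolute constant.*

Consider the simulation model of Chang et al. with $d$ growing. Each edge $k\to j$, $k<j$, is present independently with a fixed probability $\lambda\in(0,1)$. The errors are standard normal. The coefficients are $w_{kj}=\tilde w_{kj}/(1+\sum_{l\in\mathrm{Pa}_j}\tilde w_{lj}^2)^{1/2}$, where the $\tilde w_{kj}$ are independent and uniform on $\pm(0.5,1)$.

**Corollary 1.** *(a) In this model, let $2d\le n=o(d^2/\log d)$. With probability tending to one over the graph, coefficients and data, every threshold gives*
$$\mathbf P\big(\widehat C=C(G)\mid\text{data}\big)\le2^{-(\lambda^2(1-\lambda)/3-o(1))d^3}.$$

*(b) Uniformly over $n\ge2d$, $\log M^*(d,n)=\Theta(d^3)$.*

Recovering the graph is not necessary for covering the effect, so we now study coverage directly. Let $d-1$ be the exposure and $d$ the outcome, with the outcome alone in a later tier. Thus $d$ is a sink of $G$, is never conditioned on, and has its edges oriented towards it. The target $\beta(G)$ is the coefficient of the exposure when the outcome is regressed on the exposure and its parents. The set $\mathrm{CI}^{\mathrm{re}}$ is the union of the least squares Wald intervals of level $1-\gamma+\nu$ over all DAGs represented by valid outputs.

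**Theorem 4.** *(a) For all large $d$ and all $n\ge n_0(d)$, there is $(P,G)\in\mathcal P_d$, with $d$ a sink, such that for every nonrandom $t\le\log n$ and every $M$,*
$$\mathbf P\big(\beta(G)\in\mathrm{CI}^{\mathrm{re}}\big)\le\frac1d+2M\exp\Big(-\frac{q\,d^22^d}{100}\Big).$$

*(b) If $t\le1$ is nonrandom and $M\ge\log(1/\nu)\exp(q\,d^22^d/4)$, then coverage is at least $1-\gamma-o(1)$ as $n\to\infty$, uniformly over all $(P,G)\in\mathcal P_d$ with $d$ a sink.*

**Corollary 2.** *Use the rule (2) with $\Delta=d-1$ and fixed $c^*,\nu$. For large $d$ and sufficiently large $n$, uniform coverage $1-\gamma$ requires $M\ge2^{(1/2-o(1))d^4}$. Conversely, $M=2^{(1/2+o(1))d^4}\log n$ suffices as $n\to\infty$.*

At a fixed $t\in(0,1]$, the logarithm of the required number of runs therefore has exact order $d^22^d$. Part (b) is proved by waiting for a run that deletes no edge. Up to a constant in the exponent, uniform coverage arrives no earlier than the complete graph does.

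The obstruction is visible in small dimensions. Take $d=10$ and $t=0.04$, about the threshold that $c^*=0.01$ gives in the simulations of Chang et al. For large $n$, the example in part (a) then needs $1792$ null tests to reject. The sum of their acceptance probabilities has limiting mean $1792\,\mathbf P(|N(0,2)|\le0.04)\approx40$.

Finally, the resampling idea is meant to apply beyond PC. Call a deterministic adaptive algorithm *oracle-correct* if it returns $C(G)$ whenever its tests are answered by d-separation in a DAG $G$. A run is *error-free* if every test it performs receives this answer. The coverage proof of Chang et al. works by producing such a run.

**Theorem 5.** *Let $d$ be large and $n\ge d+3$. Take any oracle-correct algorithm and any nonrandom common threshold. If $M$ runs include an error-free run with probability at least $1-\gamma$ for every $(P,G)\in\mathcal P_d$, then*
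$$\log_2M\ge\tfrac12d^3-O(d^2\log d).$$
*The PC-algorithm attains $\frac12d^3+O(d^2)$.*

No choice of algorithm improves this route to validity. The smaller constant in Theorem 1 is possible because PC can return the right graph after wrongly rejecting many true independences.

## 5 Discussion and future work

Our results do not contradict pointwise coverage as $M\to\infty$, or good empirical coverage of a particular effect. They give the cost of making the guarantee uniform. They also concern noise that is independent across tests. Enumeration shows that a quadratic exponent is available to other procedures, so perturbations coordinated across tests are a natural direction.

Three questions remain. We have not made $n_0(d)$ explicit, although Corollary 1(b) gives the cubic order for every $n\ge2d$. With test-specific thresholds we know the order of $\log M$ but not its constant. We also do not know whether Corollary 1(a) extends to all sample sizes polynomial in $d$.

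## Appendix 1: Proofs

We write $B(k,s)=\sum_{r\le s}\binom kr$, and use $B(d,s)\le(ed/s)^s$ for $1\le s\le d$.

### Preliminary lemmas

**Lemma 1.**

*(a) $q\exp(-Z_{ij|S}^2/2)\le p_{ij|S}\le q$. Hence, if $Z^2/2$ has average $v$ over $N$ tests, their acceptance probabilities sum to at least $qNe^{-v}$, and all reject with probability at most $\exp(-qNe^{-v})$.*

*(b) If $n\ge d+3$, every null test has $\mathbf EZ^2\le2$.*

*(c) For fixed $P$, the sum of the acceptance probabilities of the non-null tests tends to zero in probability as $n\to\infty$, uniformly over thresholds at most $\log n$.*

*(d) If $P_0$ is Markov to $G$, it is a limit of Gaussian distributions faithful to $G$. For fixed $n$, the laws of the samples converge in total variation.*

*Proof.* For (a), let $\phi$ be the standard normal density. Then
$$\int_{-t}^t\phi(x-z)\,dx=e^{-z^2/2}\int_{-t}^t\phi(x)\cosh(xz)\,dx\ge qe^{-z^2/2},$$
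and the left side is largest at $z=0$. The consequences follow from Jensen's inequality and $1-p\le e^{-p}$.

For (b), the inequality $|x|\le|\sinh x|$ gives
$$\operatorname{artanh}^2\hat\rho\le\hat\rho^2/(1-\hat\rho^2). \tag{4}$$
Let $f=n-|S|-2\ge3$. Under the null, $\sqrt f\,\hat\rho/\sqrt{1-\hat\rho^2}$ has Student's distribution with $f$ degrees of freedom. Thus $\mathbf EZ^2\le(f-1)/(f-2)\le2$.

For (c), each of the finitely many non-null tests has $Z/\sqrt n$ converging to a nonzero constant. For (d), the unfaithful parameters of a linear Gaussian DAG model have Lebesgue measure zero (Spirtes et al., 2000, Theorem 3.2). ∎

We use the following reduction repeatedly. Let $P_0$ be Markov to $G$. Suppose that, on a set of data with $P_0$-probability at least $3/4$, a run succeeds for $G$ with conditional probability at most $\pi$ for every permitted threshold. Then $M$ runs succeed with probability at most $1/4+M\pi$. By Lemma 1(d), this bound also holds for the infimum over faithful distributions. Since $\gamma<1/2$, uniform success with probability $1-\gamma$ requires
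$$M\ge1/(4\pi). \tag{5}$$

**Lemma 2.** *Let $P$ be Markov to $G$, label the vertices in topological order, and let $n\ge d+3$. For each nonadjacent pair $i<j$, let $\mathcal F_{ij}$ be a nonempty family of subsets of $\{1,\dots,j-1\}\setminus\{i\}$ that contain $\mathrm{Pa}_j(G)$. Suppose that their size is a permitted level $s_j$ depending only on $j$. If each pair has $T$ conditioning sets of permitted size and $0<qT\le1/2$, then*
$$M=e^{O(d^2)}\prod_{i<j\text{ nonadjacent}}(q|\mathcal F_{ij}|)^{-1}$$
*runs include $C(G)$ with probability at least $1-\gamma$.*

*Proof.* Suppose that exactly one test from each $\mathcal F_{ij}$ accepts and all other tests of permitted size reject. No edge of $G$ is deleted. A nonadjacent pair $i<j$ can be deleted only at level $s_j$. At the start of that level, $j$ is therefore adjacent to all of $1,\dots,j-1$, so the accepting set is available and the pair is deleted. By the local Markov property, its sepset d-separates the pair. The collider rule and Meek's rules then return $C(G)$.

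Let $W$ be the sum over nonadjacent pairs of the average of $Z^2/2$ on $\mathcal F_{ij}$. By Lemma 1(a) and $1-q\ge e^{-2q}$, the event above has conditional probability at least
$$(1-q)^{\binom d2T}\prod_{i,j}\sum_{S\in\mathcal F_{ij}}p_{ij|S}\ \ge\ e^{-d^2/2-W}\prod_{i,j}q|\mathcal F_{ij}|.$$
Lemma 1(b) gives $\mathbf EW\le d^2/2$, so $W\le d^2/\gamma$ with probability at least $1-\gamma/2$. On this event, the stated number of runs all fail with probability at most $\gamma/2$. ∎

The next lemma handles the dependence of later tests on earlier deletions. For $\mathrm{Adj}_i(G)\subseteq A\subseteq V\setminus\{i\}$, put
$$H_i(A,s)=\sum_{j\in\mathrm{Adj}_i(G)}\ \sum_{S\subseteq A\setminus\{j\},\ |S|\le s}p_{ij|S}.$$

**Lemma 3.** *Fix the data, the threshold, a DAG $G$, and a set $\mathcal Q$ of pairs that are nonadjacent in $G$. For each ordering $(i,j)$ of a pair in $\mathcal Q$ and each $A\supseteq\mathrm{Adj}_i(G)\cup\{j\}$, let $\mathcal F(i,j,A)$ be a family of subsets of $A\setminus\{j\}$. Suppose that at every permitted level $s$,*
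$$H_i(A,s)\le d^3\quad\Longrightarrow\quad\sum_{S\in\mathcal F(i,j,A),\ |S|=s}p_{ij|S}\le\theta_{\{i,j\}}.$$
*Let $E$ be the event that all edges of $G$ survive and that each pair in $\mathcal Q$ is deleted, at some level $s$, with a sepset in $\mathcal F(i,j,A_i^s)\cup\mathcal F(j,i,A_j^s)$. Then*
$$\mathbf P(E\mid\text{data})\le e^{-d^3}+\prod_{e\in\mathcal Q}2d\,\theta_e.$$

*Proof.* Let $h_s$ be the sum of the acceptance probabilities of the tests available at level $s$ for edges of $G$. It is determined by earlier levels. Given those levels, all these tests reject with probability at most $e^{-h_s}$. Therefore
$$Y_s=\mathbf 1\{\text{all edges of }G\text{ survive through level }s\}\exp(h_0+\dots+h_s)$$
is a nonnegative supermartingale with mean at most one.

Adjacency sets only shrink, so survival implies $h_0+\dots+h_s\ge H_i(A_i^s,s)$ for all $i$ and $s$. Apply Markov's inequality at the last level. The probability that all edges survive while some $H_i(A_i^s,s)$ exceeds $d^3$ is at most $e^{-d^3}$.

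For the rest of $E$, prescribe the level at which each pair is deleted. There are at most $d^{|\mathcal Q|}$ choices. Condition on a history before level $s$ in which the edges of $G$ and the pairs assigned to level $s$ remain, and every $H_i(A_i^s,s)\le d^3$. Different pairs use independent noise. A pair $e$ has an accepting $s$-set in one of its two families with probability at most $2\theta_e$. Multiplying over levels and summing over the choices proves the bound. ∎

We combine Lemma 3 with a counting bound. Among the $s$-subsets of a $k$-set, the number containing a given $a$-set $N$ is at most
$$\min\{1/2,\ s/k\}^a\,B(k,s). \tag{6}$$
Indeed, their proportion is at most $(s/k)^a$. Also, the map $(S,N')\mapsto S\setminus N'$, for $N'\subseteq N\subseteq S$, is an injection into the sets of size at most $s$.

### Proof of Proposition 1

Let $c$ be the last hub before $j$. Then $i<j-b<c<j$, and the path $i\to c\to j$ forces $c\in S$. Every $v\in\mathrm{In}_j$ precedes $i$ and is a parent of both $c$ and $j$. The path $i\to c\leftarrow v\to j$ therefore forces $v\in S$.

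If $\mathrm{Out}_j$ is nonempty, then $c'=c+b$ is a hub with $j<c'<j+b$. Every member of $\mathrm{Out}_j$ is a child of $c'$, so conditioning on it would open $i\to c'\leftarrow j$.

Finally, $|\mathrm{In}_j|=j-1-\mu_j$ and $|\mathrm{Out}_j|\ge d-j-b$. Excluding $i$ and $j$, at most $\mu_j+b$ vertices remain free. ∎

### Proof of Theorem 1

*(a)* Label $G$ in topological order, and let $m_j\le j-1$ be the number of predecessors of $j$ that are not parents. For a nonadjacent pair $i<j$, form $\mathcal F_{ij}$ by adding to $\mathrm{Pa}_j(G)$ any $\lfloor(m_j-1)/2\rfloor$ of these predecessors other than $i$. Then $|\mathcal F_{ij}|\ge2^{m_j}/(2d)$. Lemma 2, with $T=2^{d-2}$ and $q=2^{-d}$, shows that it suffices to take
$$\log_2M=\sum_jm_j(d-m_j)+O(d^2\log d).$$
Since $m_j(d-m_j)\le\mu_j(d-\mu_j)$, the claim follows from (3).

*(b)* Fix $P_0$ faithful to $G_0$. It is Markov to $G_1$. Put $\kappa=e^8d^3$ and $q_0=\kappa2^{2-d}$.

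All tests of $\{1,d\}$ are null. By Lemma 1(b), their average value of $Z^2/2$ is at most $8$ with probability at least $7/8$. By Lemma 1(c), for large $n$ the non-null tests have total acceptance probability at most $q_0$ for all $t\le\log n$, again with probability at least $7/8$. Fix data with both properties.

Suppose that $q>q_0$. A run returning the skeleton of $G_1$ keeps vertex $1$ adjacent to every vertex, so all $2^{d-2}$ tests of $\{1,d\}$ reject. By Lemma 1(a), this has probability at most $e^{-d^3}$.

Suppose instead that $q\le q_0$, so that $t\le1$ for large $d$. Every pair in $\mathcal Q_0$ needs an accepting test. These events are independent, and by Proposition 1 the event for $(i,j)$ has probability at most
$$2q_02^{\mu_j+b}=2^{-(d-\mu_j)+O(\sqrt d)}.$$
There are at most $b$ hubs, and each non-hub $j\le d-1$ has between $\mu_j-2b$ and $\mu_j$ earlier partners in $\mathcal Q_0$. By (3), the product is at most $2^{-5d^3/24+O(d^{5/2})}$. Now apply (5).

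*(c)* Let $q_{ij|S}$ be the value of $q$ for each test. Suppose first that some pair has $\sum_Sq_{ij|S}>\kappa$, or has a threshold above $\log n$. Relabel $G_1$ and $P_0$ so that this pair is the weak edge. In the first case, repeat the argument in (b), weighting the average of $Z^2/2$ by the $q_{ij|S}$. In the second case, the test with the large threshold has $|Z|\le4$ with probability at least $7/8$. It then rejects with probability at most $e^{-d^3}$ for large $n$. Either way, (5) applies with $\pi=e^{-d^3}$.

Otherwise, take $G_0$ as the true graph and relabel it uniformly at random. Put
$$K_j=\binom{|\mathrm{In}_j|+|\mathrm{Out}_j|}{|\mathrm{In}_j|}.$$
Condition on the images of $i$, $j$ and $\mathrm{In}_j\cup\mathrm{Out}_j$. A fixed set contains the image of $\mathrm{In}_j$ and avoids that of $\mathrm{Out}_j$ with probability at most $1/K_j$. For $(i,j)\in\mathcal Q_0$, let $y_{ij}$ be the sum of the $q$-values over the separating sets of the relabeled pair. Then $\mathbf Ey_{ij}\le\kappa/K_j$. By Jensen's inequality for the logarithm, some labeling satisfies
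$$\prod_{\mathcal Q_0}(y_{ij}+\kappa2^{-d})\le\prod_{\mathcal Q_0}\frac{2\kappa}{K_j}.$$

For large $n$, the non-null tests have total acceptance probability at most $\kappa2^{-d}$ with probability at least $3/4$. The left side then bounds the probability of recovering the skeleton. Let $\mathrm{Ent}$ be binary entropy in nats, so that $\int_0^1\mathrm{Ent}=1/2$. Stirling's formula gives
$$\sum_{\mathcal Q_0}\log K_j=\frac{d^3}4\int_{1/2}^1\mathrm{Ent}(2x-1)\,dx+o(d^3)=\frac{d^3}{16}+o(d^3).$$
Apply (5). ∎

### Proof of Theorem 2

For the upper bound, use Lemma 2 with $\mathcal F_{ij}=\{\mathrm{Pa}_j(G)\}$, $T=B(d-2,\Delta)$ and $q=1/(2T)$.

For the lower bound, let $d'=\lfloor d/2\rfloor$ and $\ell=\lfloor\Delta/8\rfloor$. Let $G'$ contain $i\to j$ whenever $i<j\le d'$ and $j-i\le\ell$, and no other edges. Form $G$ by adding $i\to i'=i+d'$ for every $i\le d'$. Its maximum degree is at most $2\ell+1\le\Delta$. A set separating $i<j\le d'$ in $G'$ must contain $\ell$ consecutive vertices, since otherwise a directed path from $i$ to $j$ avoids it.

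Choose $P_0$ faithful to $G'$ with covariance close to the identity. Under $P_0$, $X_{i'}$ is independent of all other variables. By the central limit theorem, $(Z_{ii'|S})_S$ converges jointly to standard normal variables. Their correlations are those of the population residuals of $X_i$ on $X_S$, and tend to one as the covariance tends to the identity. Also $\mathbf P(|N(0,1)|>2\sqrt{\log d})\le d^{-2}$. We can therefore fix $P_0$ so that, for large $n$, with probability at least $7/8$,
$$Z_{ii'|S}^2\le6\log d\quad\text{for all }i\le d'\text{ and all }S. \tag{7}$$

Put $\zeta=\min\{1/2,\ 40\Delta/d\}$. Fix data satisfying (7) for which the non-null tests have total acceptance probability at most $\zeta^\ell$ whenever $t\le\log n$. For large $n$, such data have probability at least $3/4$. If $t>\log n$, the edge $1-1'$ survives level zero with probability at most $e^{-d^3}$ for large $n$. Assume then that $t\le\log n$.

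Let $\mathcal F(i,j,A)$ contain all subsets of $A\setminus\{j\}$ if $|A|>d/20$, and let it be empty otherwise. Consider the first case and write $k=|A|-1\ge d/40$. The tests of $\{i,i'\}$ and (7) give $H_i(A,s)\ge qd^{-3}B(k,s)$. Hence $H_i(A,s)\le d^3$ implies $qB(k,s)\le d^6$. Apply (6) to each of the at most $d$ blocks of $\ell$ consecutive vertices, and add the non-null tests. This verifies the hypothesis of Lemma 3 with $\theta_e=2d^7\zeta^\ell$ for nonadjacent pairs in $\{1,\dots,d'\}$.

A successful run deletes all $\binom{d'-\ell}2$ such pairs. At most $d'd/20$ of them are deleted at a level where an endpoint has at most $d/20$ neighbors. For large $d$, at least $d^2/25$ others remain. A union bound over the choice of these pairs gives
$$\pi\le2^{d^2}\Big\{e^{-d^3}+(4d^8\zeta^\ell)^{\lceil d^2/25\rceil}\Big\}.$$

Now $\ell\ge\Delta/16$ and $\log(1/\zeta)\ge\frac18\log(ed/\Delta)$. The function $\Delta\log(ed/\Delta)$ increases on $[1,d]$ and is at most $d$. For a sufficiently large absolute $\Delta_0$ and large $d$, it follows that
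$$4d^8\zeta^\ell\le\exp\{-\Delta\log(ed/\Delta)/256\}.$$
Thus $\log(1/\pi)$ is at least a constant multiple of $L\log(ed/\Delta)$, and (5) finishes the proof. ∎

### Proof of Theorem 3

For a nonadjacent pair, let $N_{ij}$ contain the common neighbors that are not common children, and let $a_{ij}=|N_{ij}|$. Then $\sum a_{ij}=U(G)$. If $\widehat C=C(G)$, the sepset of the pair contains $N_{ij}$, since otherwise the collider rule creates a false v-structure.

Let $\mathcal Q$ contain the nonadjacent pairs whose endpoints both have degree at least $\varepsilon d$. Then $\sum_{\mathcal Q}a_{ij}\ge U(G)-\varepsilon d^3$. Let $\mathcal F(i,j,A)$ consist of the subsets of $A\setminus\{j\}$ that contain $N_{ij}$.

Put $\ell=\lceil\varepsilon d\rceil$ and $R=2d^4e^{2\varepsilon d}B(d,\ell)$. Let $i$ have degree at least $\varepsilon d$, let $A\supseteq\mathrm{Adj}_i(G)$, and write $k=|A|-1$. We claim that
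$$H_i(A,s)\le d^3\quad\Longrightarrow\quad qB(k,s)\le R. \tag{8}$$
Set $s'=\min\{s,\lfloor k/2\rfloor\}$, so that $B(k,s)\le d\binom k{s'}$. If $s'<\ell$, the claim follows from $q\le1$.

For $s'\ge\ell$ we use the chain-rule averaging argument known as correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012). Put $\iota(j,S)=-\log(1-\hat\rho_{ij|S}^2)$. Let $\iota_r$ be its average over $j\in A$ and $r$-subsets $S$ of $A\setminus\{j\}$. Add the variables in $A$ to the regression of $X_i$ in a uniformly random order. Each step multiplies the residual sum of squares by $1-\hat\rho^2$, so $\sum_r\iota_r\le J$.

Consequently, some $r\in(s'-\ell,s']$ has $\iota_r\le J/\ell$. Restricting $j$ to $\mathrm{Adj}_i(G)$ multiplies this average by at most $1/\varepsilon$. The restricted average is thus at most $J/(\varepsilon^2d)\le\varepsilon d/n$. At least half of these tests have $\iota\le2\varepsilon d/n\le1$. For them, (4) gives $Z^2\le n(e^\iota-1)\le4\varepsilon d$. By Lemma 1(a),
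$$H_i(A,s)\ge\tfrac12\,qe^{-2\varepsilon d}\binom kr.$$
Since $\binom k{s'}\le\binom kr\binom k{s'-r}\le\binom krB(d,\ell)$, this proves (8).

By (6) and (8), Lemma 3 applies with $\theta_{\{i,j\}}=R2^{-a_{ij}}$. The success probability is at most
$$e^{-d^3}+(2dR)^{d^2}2^{-U(G)+\varepsilon d^3}.$$
The theorem follows because $U(G)\le d^3$ and $\log(2dR)=O(\varepsilon\log(1/\varepsilon)d)$. ∎

### Proof of Corollary 1

*(a)* Each triple of vertices is an unshielded non-collider with probability $2\lambda^2(1-\lambda)$. Triples sharing no pair are independent, so $\operatorname{Var}U(G)=O(d^4)$. Hence $U(G)=(\lambda^2(1-\lambda)/3+o_P(1))d^3$.

Let $\Sigma$ be the covariance matrix. The coefficients entering $j$ are independent of earlier equations, have independent symmetric signs, and have squares summing to less than one. Therefore $\mathbf E\Sigma_{jj}\le1+\max_{k<j}\mathbf E\Sigma_{kk}\le j$. It follows that $\max_j\Sigma_{jj}\le d^3$ with probability at least $1-1/d$. Also $(\Sigma^{-1})_{jj}=1+\sum_kw_{jk}^2\le d$.

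The total and residual sums of squares of $X_j$ have laws $\Sigma_{jj}\chi^2_{n-1}$ and $\chi^2_{n-d}/(\Sigma^{-1})_{jj}$. For $n\ge2d$, chi-squared tail bounds give $J\le\log(8d^4)$ with probability tending to one. Thus $nJ=o(d^2)$, and Theorem 3 applies with $\varepsilon\to0$.

*(b)* Choose $G$ with $U(G)\ge(1/24-o(1))d^3$, which exists by the calculation above with $\lambda=1/2$. The distribution $N(0,I_d)$ is Markov to $G$. Under it, $\hat R_j^2/(1-\hat R_j^2)$ has law $\chi^2_{d-1}/\chi^2_{n-d}$. Hence $nJ\le8d$ with probability tending to one, uniformly over $n\ge2d$. Apply Theorem 3 with $\varepsilon=2d^{-1/3}$, followed by (5). The upper bound is Theorem 1(a). ∎

### Proof of Theorem 4

*(a)* Put $k=d-2$. Under $P_0$, let $X_1,\dots,X_k,\eta,\eta'$ be independent standard normal variables, and set
$$X_{d-1}=\sum_{a\le k}X_a+\eta,\qquad X_d=\sum_{a\le k}X_a+\eta'.$$
This distribution is Markov to the complete DAG $G$ with order $d-1,1,\dots,k,d$, for which $\beta(G)=k/(k+1)$. Adjusting for $s\ge1$ covariates instead gives $(k-s)/(k-s+1)$. With probability tending to one as $n\to\infty$, all intervals with a nonempty adjustment set therefore miss a fixed neighborhood of $k/(k+1)$.

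Suppose that no non-null test accepts. Every $a\le k$ then stays adjacent to $d-1$, because their partial covariance given other covariates is one. Two covariates $a,a'$ have nonzero partial covariance given $d-1$ and any other covariates. If their edge is deleted, its sepset thus omits $d-1$, and the run orients $a\to d-1\leftarrow a'$. To supply an empty adjustment set, the run must keep all $D=\binom k2$ edges among the covariates. All $D2^{k-2}$ tests within $\{1,\dots,k\}$ must then reject.

For these tests, $Z_{aa'|S}-Z_{aa'|\emptyset}\to0$ in probability, and the $Z_{aa'|\emptyset}$ converge to independent standard normal variables. The average of $Z^2$ converges in law to $\chi^2_D/D$, which exceeds $2$ with probability at most $2/D$. When the average is at most $2$, Lemma 1(a) bounds the probability that all reject by
$$\exp(-qD2^{d-4}/e)\le\exp(-q\,d^22^d/100)$$
for large $d$. By Lemma 1(c), the non-null tests have total acceptance probability at most $\exp(-d^22^d)$ with probability tending to one.

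For large $d$ and $n$, these conditions on the data all hold with probability greater than $1-1/(2d)$. By Lemma 1(d), choose a faithful $P$ for which they hold with probability at least $1-1/d$ and whose effect lies in the fixed neighborhood. A union bound over runs proves (a).

*(b)* There are at most $d^22^d/8$ tests, and $1-q\ge e^{-2q}$ when $t\le1$. On any data, a run therefore deletes no edge with probability at least $\exp(-q\,d^22^d/4)$. Some run does so with probability at least $1-\nu$. Its output represents every complete DAG with $d$ last, so it supplies the true parent set of the exposure. The Wald statistic for that set has Student's distribution with at least $n-d$ degrees of freedom. Its interval thus has coverage tending uniformly to $1-\gamma+\nu$. ∎

### Proof of Corollary 2

Here $L=d\binom d2$, and (2) gives $t\le\log n$ for large $n$. By Theorem 4(a), uniform coverage requires $q\le100\log(8M)/(d^22^d)$. If $M\le2^{d^4}$, this forces $t=O(d^22^{-d})$. Then (2) gives
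$$M\ge(c^*z_{\nu/2L}/t)^L\ge2^{L(d-O(\log d))}=2^{(1/2-o(1))d^4}.$$
Conversely, $M\ge(c^*z_{\nu/2L}2^d)^L\log n$ gives $q\le t\le2^{-d}$. This $M$ meets the condition of Theorem 4(b) for large $d$, and $z_{\nu/2L}=O(\sqrt{\log d})$. ∎

### Proof of Theorem 5

On a complete DAG, an oracle-correct algorithm must perform every test (compare Zhang et al., 2024). To see this, order the vertices as $S,i,j$ followed by the rest, and include every forward edge except $i\to j$. The only d-separation in this DAG is that of $i$ and $j$ by $S$. On the empty DAG, the algorithm must test every pair, since adding the single edge $i\to j$ changes only the answers for that pair.

Take $P_0=N(0,I_d)$, which is Markov to both the complete and the empty DAG. With probability at least $7/8$, the average of $Z^2/2$ over all tests is at most $8$. Define $q_1$ by $q_1\binom d22^{d-2}=e^8d^3$, so that $q_1=O(d2^{-d})$.

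If $q>q_1$, a run is error-free for the complete DAG with probability at most $e^{-d^3}$. If $q\le q_1$, it is error-free for the empty DAG with probability at most $q_1^{\binom d2}$. In both cases, (5) gives the lower bound.

For the upper bound, use $q=2^{-d}$ and fix the order in which PC performs its tests. The algorithm stops testing a pair once its edge is deleted. An error-free run therefore accepts one specified null test for each nonadjacent pair and rejects its other tests. The probability calculation in Lemma 2, with singleton families, shows that $e^{O(d^2)}2^{d\binom d2}$ runs suffice. ∎
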